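# How Many Design Points Does a Linear Curvature Estimate Need to Tell a Peak from a Saddle?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimates of the Hessian of a response surface in $m\ge2$ predictors that are linear in $n$ fixed design observations and exact for quadratics. Even without noise, such an estimate can have a positive eigenvalue although the surface is strongly concave everywhere. We study the condition number of the surface up to which this can be ruled out. Optimized over all designs and weights, it is of order $n^2$ for $m=2$. For $m\ge3$ it lies between constant multiples of $n^{2/(m-1)}$ and $(n\log\log n)^{2/(m-1)}$, and the first order is exact for designs in a fixed cube with variance $O(1/n)$. For two predictors, the best order falls to $n$ on equally spaced full factorials and to $n^{3/2}$ on well separated designs. The latter order is attained by weighted least squares on a grid drawn in perspective.

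Key Words: Response surface, canonical analysis, concavity, fixed design, local least squares, ridge

## 1. Introduction

Inference for the peak of a response surface depends on an estimate of curvature. In response surface methodology (Box and Wilson, 1951), the eigenvalues of the fitted Hessian decide whether a stationary point is reported as a maximum or a saddle. In the nonparametric approach of Facer and Müller (2003), the Hessian determines the confidence ellipsoid for the peak location. In both cases its estimate is linear in the responses.

The AIDS incidence example of Facer and Müller has a curious feature. The Hessians estimated at the two peaks, tabulated in their Appendix A.6, have diagonal entries $(0.1033,-8.0035)$ and $(1.7387,-17.1148)$. Both matrices therefore describe saddles. Noise or local lack of concavity may well be responsible. But suppose that there is no noise and that the surface is strongly concave everywhere. How many design points does a linear estimate then need in order to be certain of reporting a maximum, and where should they be placed?

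The closest earlier work is by den Hertog, de Klerk and Roos (2002). They showed that a least squares quadratic fitted at finitely many points preserves convexity for one predictor, but need not do so for several. Definiteness can be imposed by constrained fitting (Hartley et al., 1967), but the fit can then no longer reveal a true saddle. In numerical analysis, it is known that monotone difference schemes need wide stencils under strong anisotropy (Motzkin and Wasow, 1953; Kocan, 1995), and that convexity on a grid cannot be described by short range conditions (see Mirebeau, 2016). These results concern particular fits, grids or sign patterns. We know of no earlier bound for our question that covers all designs and all weights.

We show that for linear estimates that are exact for quadratics, about $\kappa^{(m-1)/2}$ points are necessary and sufficient, where $\kappa$ is the ratio of the largest to the smallest curvature. For $m\ge3$ and unrestricted weights, our bounds on the number of points differ by an iterated logarithm. The difficult part is necessity, since points may cluster at many scales and carry large weights of either sign. Sufficiency comes from a design concentrated on a few hyperplanes.

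Section 2 gives the setting, and section 3 the results for general $m$. Three classes of designs for two predictors are compared in section 4, and section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Preliminaries

The observations are
$$y_i=g(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
with fixed $\mathbf x_i\in\mathbb R^m$, $m\ge2$, and iid errors with mean zero and finite variance. A *linear curvature estimate* has the form $\hat H=\sum_iW_iy_i$, where the $W_i$ are nonrandom symmetric $m\times m$ matrices. For a function $f$ we write $H(f)=\sum_iW_if(\mathbf x_i)$, so that $H(g)$ is the mean of $\hat H$. Throughout we assume

(C1) $H(q)=\nabla^2q$ for every polynomial $q$ of degree at most two.

This holds for the Hessian of any nonsingular ordinary, weighted or local least squares fit whose model contains the quadratics. With $\|\cdot\|$ denoting the operator norm, some results use one of the following conditions.

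(C2) The design lies in $[-1,1]^m$, and $\sum_i\|W_i\|^2\le\Lambda^2/n$ for a given $\Lambda\ge1$.

(C3) The design lies in $[-1,1]^m$, and $|\mathbf x_i-\mathbf x_j|\ge an^{-1/m}$ for $i\ne j$ and a given $0<a\le1$.

Condition (C2) says that $\hat H$ has variance $O(1/n)$. Condition (C3) describes well separated designs.

Let $\mathcal G_\kappa$ be the class of $g\in C^2(\mathbb R^m)$ with $I\preceq-\nabla^2g\preceq\kappa I$. Each such surface has a unique peak, which can be moved anywhere by adding a linear function without changing $H(g)$. We define the *saddle threshold*
$$\kappa(H)=\sup\{\kappa\ge1:\ H(g)\text{ is negative definite for all }g\in\mathcal G_\kappa\}.$$
Let $\mathcal F$ be the class of $f\in C^2(\mathbb R^m)$ with $0\preceq\nabla^2f\preceq I$, and put
$$\delta=\sup\{-u^TH(f)u:\ f\in\mathcal F,\ |u|=1\}.$$
Writing $-g=|x|^2/2+(\kappa-1)f$ with $f\in\mathcal F$, we obtain
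$$\kappa(H)=1+1/\delta.\tag{2.2}$$
For every $\kappa>\kappa(H)$, some $g\in\mathcal G_\kappa$ gives $H(g)$ a positive eigenvalue. By mollification, $\delta$ is unchanged if $\mathcal F$ includes functions with Lipschitz gradient that satisfy the Hessian bounds almost everywhere.

The letters $c$ and $C$ denote positive constants that depend only on $m$.

## 3. The Order of the Saddle Threshold

Our main result places no restriction on the design or the weights beyond (C1).

**Theorem 3.1** Under (C1),
$$\kappa(H)\le Cn^2\quad(m=2),\qquad\kappa(H)\le C(n\log\log n)^{2/(m-1)}\quad(m\ge3).$$
If (C2) also holds, then $\kappa(H)\le C\Lambda^2n^{2/(m-1)}$ for all $m\ge2$.

The exponent has a geometric meaning. Curvature along a ridge must be measured between design points aligned with the ridge to within an angle of about $\kappa^{-1/2}$. Seen from a fixed location, $n$ points serve a fraction of order at most $n\kappa^{-(m-1)/2}$ of all directions. The work in the proof is to show that the estimate cannot use different locations for different directions.

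To attain this order, take the pyramid kernel
$$K(x)=(m+1)2^{-m}\big(1-\max_j|x_j|\big)_+,$$
which is a probability density. Since $K$ is piecewise linear, integration by parts gives
$$\int K\,\nabla^2f\,dx=\sum_FA_F\int_Ff\,dS.\tag{3.1}$$
Here $F$ runs over the finitely many $(m-1)$-dimensional faces across which $\nabla K$ jumps, and the $A_F$ are constant symmetric matrices. The left side is negative semidefinite for concave $f$, and the right side requires observations only on the faces.

**Theorem 3.2** For $m\ge2$ and all sufficiently large $n$, a quadrature of (3.1) yields an estimate that satisfies (C1) and (C2), with $\Lambda$ depending only on $m$, and has $\kappa(H)\ge cn^{2/(m-1)}$.

With enough predictors, the spurious eigenvalue exceeds the sampling error even for surfaces of bounded curvature.

**Corollary 3.1** Let $m\ge6$, and let a sequence of estimates satisfy (C1) and (C2) with fixed $\Lambda$. Then there are strongly concave surfaces $g_n$ with $\nabla^2g_n\succeq-I$ under which $n^{1/2}\lambda_{\max}(\hat H)\to\infty$ in probability. For $m\le4$, the estimate of Theorem 3.2 satisfies $\lambda_{\max}(H(g))\le o(n^{-1/2})$ uniformly over $-I\preceq\nabla^2g\preceq0$.

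## 4. Application: Designs for Two Predictors

In this section $m=2$.

### 4.1 Factorial Designs

On an equally spaced grid, a concave ridge can agree with a quadratic saddle at every design point. No choice of weights can then help.

**Proposition 4.1** On the square grid with $N+1\ge3$ levels per factor, (C1) implies $\kappa(H)\le8N^2+6$.

### 4.2 The Pyramid Design

The faces in (3.1) make up the four sides and two diagonals of a square, and the entries of (3.1) are
$$\begin{aligned}
H_{11}&=\tfrac34\int_{-1}^1\{f(1,t)+f(-1,t)-f(t,t)-f(t,-t)\}\,dt,\\
H_{22}&=\tfrac34\int_{-1}^1\{f(t,1)+f(t,-1)-f(t,t)-f(t,-t)\}\,dt,\\
H_{12}&=\tfrac34\int_{-1}^1\{f(t,t)-f(t,-t)\}\,dt.
\end{aligned}\tag{4.1}$$

**Proposition 4.2** Evaluate (4.1) by Simpson's rule with an even number $N$ of subintervals. The resulting estimate uses $6N-3$ points, satisfies (C1), and has $\kappa(H)\ge1+9N^2/8$.

For example, 57 points suffice for all condition numbers up to 113. The $6N-3$ points belong to the grid of Proposition 4.1. Observing the rest of that grid can raise the threshold only by a bounded factor.

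### 4.3 Separated Designs and Least Squares

Designs for surface smoothing usually spread their points over the whole region. This lowers the attainable threshold, but not to the level of the factorial. Define the *perspective grid* as the set of points $x$ of the open unit disc for which
$$\frac{N(x_1+\sqrt2\,x_2)}{3+x_1}\quad\text{and}\quad\frac{Nx_2}{3+x_1}\quad\text{are integers.}\tag{4.2}$$
It has $n\asymp N^2$ points and satisfies (C3) with a fixed $a$.

**Theorem 4.1** (i) Under (C1) and (C3), $\kappa(H)\le Ca^{-3}n^{3/2}$.

(ii) Let $H$ be the Hessian of the quadratic fitted on (4.2) by least squares with weights $(3+x_1)^3(1-|x|^2)^{16}$. Then $\kappa(H)\ge cn^{3/2}$ for all sufficiently large $N$.

The rows of a perspective grid are straight, but the rows in each family fan out. A ridge therefore cannot align with a whole family, as it can on a factorial. The results for two predictors are summarized below.

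| Design | Best order of $\kappa(H)$ under (C1) |
|---|---|
| Equally spaced full factorial | $n$ |
| Separated, (C3) with small fixed $a$ | $n^{3/2}$ |
| Unrestricted | $n^2$ |

## 5. Concluding Remarks

No finite design with $m\ge2$ protects a linear estimate satisfying (C1) against all concave surfaces. Replication does not help, since Theorem 3.1 applies with $n$ equal to the number of distinct points. A positive fitted eigenvalue along a long ridge can thus be an effect of the design alone.

These are worst case statements, and the unfavorable surface depends on the design. They do not cover nonlinear estimates, or averages over a randomized design. We have not determined whether the factor $\log\log n$ is needed for $m\ge3$ without (C2), nor the best threshold of least squares over unrestricted designs.

## Appendix

Section A.1 represents $H$ by matrix-valued measures, and section A.2 proves Theorem 3.1. Sections A.3 and A.4 contain the remaining proofs. We use the Whitney covering and partition of unity, and the weak $(1,1)$ inequalities for the Hardy–Littlewood maximal function and for second order Riesz transforms (Stein, 1970). Upper bounds on $\kappa(H)$ are trivial if $\delta>1$, so in proving them we assume $\delta\le1$.

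### A.1 A Representation of the Estimate

For a symmetric matrix-valued measure $M$, let $|M|$ be its variation in the trace norm and $\|M\|_1$ the total mass of $|M|$. The first identity below is the duality between Hessian bounds and matrix-valued measures; see Bołbotowski and Bouchitté (2024, Proposition 2.1).

**Lemma A.1** For each unit vector $v$ there are a symmetric matrix-valued measure $M_v$ without atoms, with $\|M_v\|_1\le3$, and a positive measure $\rho_v$ with mass in $[1,2]$, such that for all $f\in C^2$ with bounded Hessian,
$$v^TH(f)v=\int\langle\nabla^2f,dM_v\rangle,$$
$$\Big|v^TH(f)v-\int\partial_v^2f\,d\rho_v\Big|\le2\delta\sup\|\nabla^2f\|+3\sqrt\delta\,\sup|(\nabla^2f)v|.\tag{A.1}$$

*Proof.* If $\|\nabla^2f\|\le1$, then $(|x|^2/2\pm f)/2\in\mathcal F$, so $|v^TH(f)v|\le1+2\delta$. The Hahn–Banach and Riesz theorems give the identity for compactly supported $f$, with $\|M_v\|_1\le1+2\delta$. It extends to all $f$ with bounded Hessian by cutoffs $f(x)\chi(x/R)$ and dominated convergence. Testing with $b^2\psi((x-z)/b)$, $\psi\in C_c^\infty$, and letting $b\to0$ shows that there is no atom at $z$.

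By (C1), $M_v(\mathbb R^m)=vv^T$. Write $M_v=M^+-M^-$ by the spectral decomposition of its density. The traces of the two total masses have difference $1$ and sum at most $1+2\delta$, so $\|M^-\|_1\le\delta$. Put $\rho_v=v^TM^+v$ and $P=I-vv^T$. Since $M^+(\mathbb R^m)=vv^T+M^-(\mathbb R^m)$, the mass of $\rho_v$ lies in $[1,1+\delta]$, and $\|PM^+P\|_1\le\delta$. By the Cauchy–Schwarz inequality, $PM^+v$ has total variation at most $\sqrt{\delta(1+\delta)}$. Expanding $\langle\nabla^2f,M_v\rangle$ in these blocks gives (A.1). □

Let $\bar M$ be the sum of the $M_v$ over a fixed orthonormal basis, so that
$$\operatorname{tr}H(f)=\int\langle\nabla^2f,d\bar M\rangle.\tag{A.2}$$

### A.2 Auxiliary Results and Proof of Theorem 3.1

Put $d=m-1$. Let $0<\alpha\le1/16$, and let $\eta>0$ be small; the constants in Lemmas A.2–A.5 depend on neither. In Lemmas A.2–A.4 we assume
$$\sqrt\delta\le\eta^6\alpha.\tag{A.3}$$

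Fix a unit vector $u$. Use coordinates $x=\alpha p+tu$, where $p\in u^\perp\cong\mathbb R^d$, and let $e_1,\dots,e_d$ be an orthonormal basis of $u^\perp$. Write $[f]$ for the supremum of the norm of the Hessian of $f$ in $(p,t)$. For $s\in u^\perp$ with $|s|\le1$, put
$$v_s=u+\alpha s,\qquad D_s=\partial_t+s\cdot\nabla_p,\qquad\rho^s=\rho_{v_s/|v_s|}.$$
Thus $D_s$ is the derivative along $v_s$. Since $\|\nabla_x^2f\|\le[f]/\alpha^2$ and $|(\nabla_x^2f)v_s|\le\sqrt2[f]/\alpha$, (A.1) yields
$$\Big|v_s^TH(f)v_s-\int D_s^2f\,d\rho^s\Big|\le C\eta^6[f].\tag{A.4}$$

With $(p_i,t_i)$ denoting the design points, define the 1-Lipschitz functions
$$\tau^+(p)=\max_i(t_i-|p-p_i|),\qquad\tau^-(p)=\min_i(t_i+|p-p_i|).$$
The compact set $\mathcal D=\{\tau^-(p)\le t\le\tau^+(p)\}$ consists of the locations lying between two design points that are nearly aligned with $u$.

**Lemma A.2** There is $s_0>0$, depending only on $m$, such that $\rho^s(\mathcal D^c)\le C\eta^6$ for $|s|\le s_0$.

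*Proof.* Using a dyadic partition of unity, choose $\zeta\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}4^j\zeta(2^{-j}w)=w^2/2$ for $w>0$. Then $\sum_j\zeta''(2^{-j}w)=1$. Let $\tau_j$ be $\tau^+$ mollified at scale $s_02^j$, where $s_0\le1/4$, so that
$$|\tau_j-\tau^+|\le s_02^j,\qquad|\nabla\tau_j|\le1,\qquad\|\nabla^2\tau_j\|\le C/(s_02^j).$$

Put $f_j=4^j\zeta(2^{-j}(t-\tau_j(p)))$ and $w=t-\tau^+(p)$. The function $f_j$ is supported where $2^{j-2}\le w\le2^{j+2}$, so it vanishes at the design points. Moreover $[f_j]\le C/s_0$, and
$$D_s^2f_j=\zeta''(2^{-j}w)+O(s_0)\qquad(|s|\le s_0).$$
The supports have bounded overlap. For a small fixed $s_0$, the sum $\sum_jD_s^2f_j$ is therefore at least $1/2$ on $\{w>0\}$ and zero elsewhere. Applying (A.4) to finite partial sums and using dominated convergence gives $\rho^s(w>0)\le C\eta^6$. The set $\{t<\tau^-\}$ is treated in the same way. □

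For $r_0>0$, put $r=\tau^+-\tau^-+r_0$ and $\Omega=\{r>0\}\subset\mathbb R^d$. The function $r$ is 2-Lipschitz, and $\Omega$ is bounded and open. Let $\mu^s$ be the image of $\rho^s|_{\mathcal D}$ under $(p,t)\mapsto p$. It is supported in the compact set $\{r\ge r_0\}\subset\Omega$. Write $\mu=\mu^0$, and let $\bar\mu$ be the image of $|\bar M|$.

The next lemma connects $\mu$ with $\bar M$, which does not depend on $u$.

**Lemma A.3** In the sense of distributions on $\mathbb R^d$,
$$\Delta\mu=\operatorname{div}\operatorname{div}\Big(V+\sum_\beta V_\beta\Big),\tag{A.5}$$
where the sum is finite and the matrix-valued measures have these properties:

(a) $|V|\le\bar\mu+\nu$ for a positive measure $\nu$ of mass at most $C\eta$.

(b) Each $V_\beta$ has integral zero and is supported in a closed ball $B_\beta$ with center $p_\beta$ and radius $\eta r_\beta$, where $r_\beta=r(p_\beta)>0$. Also $\sum_\beta\|V_\beta\|_1\le C$.

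*Proof.* Take a locally finite Whitney partition of unity $\{\phi_\beta\}$ on $\Omega$, subordinate to such balls, with bounded overlap and $|\nabla^j\phi_\beta|\le C(\eta r_\beta)^{-j}$ for $j\le2$. Choose $\xi\in C_c^\infty(\mathbb R)$ with $\xi(w)=w^2/2$ for $|w|\le2$, and put
$$F_\beta=\phi_\beta(p)\,r_\beta^2\,\xi\big((t-\tau^-(p_\beta))/r_\beta\big).$$
On $\mathcal D\cap\{p\in B_\beta\}$, the argument of $\xi$ lies in $[-\eta,1+\eta]$. Hence $D_s^2F_\beta=\phi_\beta+O(\eta)$ there if $|s|\le3\eta^2$. Every finite sum $F=\sum\pm F_\beta$ has $[F]\le C\eta^{-2}$. By (A.4) and Lemma A.2,
$$\sum_\beta\Big|v_s^TH(F_\beta)v_s-\int\phi_\beta\,d\mu^s\Big|\le C\eta\qquad(|s|\le3\eta^2).$$
The first term inside the absolute value is quadratic in $s$, so its third differences vanish. With $\mu_k=3\mu^{\eta^2e_k}-3\mu^{2\eta^2e_k}+\mu^{3\eta^2e_k}$, it follows that
$$\sum_\beta\Big|\int\phi_\beta\,d(\mu-\mu_k)\Big|\le C\eta,\qquad k=1,\dots,d.\tag{A.6}$$

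Now let $G\in C_c^\infty(\mathbb R^d)$ with $[G]\le1$, regarded as a function of $x$ that does not depend on $t$. For $s=we_k$, (A.4) reads
$$a_0+a_1w+a_2w^2=w^2\int\partial_k^2G\,d\rho^{we_k}+O(\eta^6),$$
where $a_0=u^TH(G)u$, $a_1=2\alpha u^TH(G)e_k$ and $a_2=\alpha^2e_k^TH(G)e_k$. Taking $w=0$ and $w=\pm\eta^3$ gives $a_0=O(\eta^6)$ and $a_1=O(\eta^3)$. Taking $w=\eta^2,2\eta^2,3\eta^2$ and using Lemma A.2 then gives $a_2=\int\partial_k^2G\,d\mu_k+O(\eta)$. Summing over $k$,
$$\sum_k\int\partial_k^2G\,d\mu_k=\alpha^2\operatorname{tr}H(G)+O(\eta).$$
By (A.2), $\alpha^2\operatorname{tr}H(G)=\int\langle\nabla_p^2G,dV'\rangle$, where $V'$ is the image of the $u^\perp$ block of $\bar M$, so $|V'|\le\bar\mu$. The remainder is linear in $G$. By the Hahn–Banach theorem it equals $\int\langle\nabla_p^2G,dV''\rangle$ with $\|V''\|_1\le C\eta$.

Thus $\Delta\mu=\operatorname{div}\operatorname{div}(V'+V''+S)$, where $S=\operatorname{diag}(\mu-\mu_1,\dots,\mu-\mu_d)$. Let $S_\beta$ be the point mass at $p_\beta$ with value $\int\phi_\beta\,dS$. Set $V_\beta=\phi_\beta S-S_\beta$ and $V=V'+V''+\sum_\beta S_\beta$. Only finitely many terms are nonzero, since $S$ has compact support in $\Omega$. Property (a) follows from (A.6), and (b) from $\|S\|_1\le C$. □

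If $d=1$, put $\Omega^*=\Omega$. If $d\ge2$, let $\Omega^*$ be the union of all open balls $B$ with $|B\cap\Omega|>\frac12 11^{-d}|B|$. This is a bounded open set containing $\Omega$. The combination of positivity with a weak $(1,1)$ inequality in the next proof follows an idea of De Philippis and Rindler (2016).

**Lemma A.4** $\mu(\mathbb R^d)\le C\{\bar\mu(\Omega^*)+\eta\}$.

*Proof.* For $d=1$, a finite measure with zero second derivative vanishes. Hence $\mu=V+\sum V_\beta$ and $\mu(\Omega)=V(\Omega)$, which proves the claim.

Let $d\ge2$. Cover $\Omega^*$ by Whitney balls $B$, each with radius one tenth of the distance from its center to the complement of $\Omega^*$, such that the balls $5B$ have bounded overlap. Since $11B\not\subset\Omega^*$, we have $|B\setminus\Omega|\ge|B|/2$. We claim that
$$\mu(B)\le CA,\qquad A=|V|(4B)+\eta\sum_{\beta:\,B_\beta\cap4B\ne\emptyset}\|V_\beta\|_1.\tag{A.7}$$

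Rescale so that $B$ is the unit ball. As $r\le0$ somewhere in $B$, each $\beta$ in (A.7) satisfies $r_\beta\le2(5+\eta r_\beta)$. For small $\eta$ this gives $r_\beta\le20$ and $B_\beta\subset5B$. Let $U$ be the sum of $V|_{4B}$ and these $V_\beta$. Let $\mathcal R=\Delta^{-1}\operatorname{div}\operatorname{div}$, a combination of second order Riesz transforms. By (A.5), $h=\mu-\mathcal RU$ is harmonic in $4B$. For a nonnegative radial mollifier $\psi_b$ of radius $b\le1$, the mean value property gives
$$h=\mu*\psi_b-\mathcal R(U*\psi_b)\qquad\text{on }3B.$$

First take $b=1$. The Riesz transforms of $\psi_1$ are bounded and Lipschitz, and each $V_\beta$ has integral zero. Hence $|\mathcal R(U*\psi_1)|\le CA$, and $h\ge-CA$ on $3B$.

Next take $b$ smaller than all the radii $\eta r_\beta$, and so small that $\mu*\psi_b$ vanishes outside $\Omega$. The set $\Omega$ contains the open ball of radius $r_\beta/2$ about $p_\beta$. The kernel of $\mathcal R$ has gradient $O(|p|^{-d-1})$, so
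$$\int_{\Omega^c}|\mathcal R(V_\beta*\psi_b)|\le C\|V_\beta\|_1\int_{|p|\ge r_\beta/2}\frac{\eta r_\beta}{|p|^{d+1}}\,dp\le C\eta\|V_\beta\|_1.$$
Apply Markov's inequality to these terms and the weak $(1,1)$ inequality to $V|_{4B}*\psi_b$. Since $|B\setminus\Omega|\ge|B|/2$, there is a point of $B$ at which $|h|\le CA$. Harnack's inequality now gives $h\le CA$ on $2B$. Therefore $\mu(B)\le\int_{2B}\mu*\psi_1\le CA$.

This proves (A.7). Summing over the cover completes the proof. □

**Lemma A.5** Let $z$ have distance at least $r_0$ from the design, and let $u$ be uniform on the unit sphere. Then
$$P\{p(z)\in\Omega^*\}\le Cn\alpha^d\ell(\alpha),$$
where $\ell(\alpha)=1$ for $d=1$ and $\ell(\alpha)=\log\log(1/\alpha)$ for $d\ge2$.

*Proof.* Translate $z$ to the origin. Put $R_i=|\mathbf x_i|$, and let $\theta_i$ be the sine of the angle between $\mathbf x_i$ and $u$, so that $|p_i|=R_i\theta_i/\alpha$. If $p\in\Omega$, then for some $i,j$,
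$$|p-p_i|+|p-p_j|<t_i-t_j+r_0\le3\max(R_i,R_j).$$
Hence $\Omega\subset\bigcup_iB(p_i,3R_i)$. Outside an event of probability $Cn\alpha^d$, all $\theta_i$ exceed $6\alpha$. The $i$th ball is then at distance at least $R_i\theta_i/(2\alpha)$ from the origin. This settles $d=1$.

Let $d\ge2$, and suppose that all $\theta_i>6\alpha$ and $0\in\Omega^*$. Then $\Omega$ has density at least $c$ in some ball $B(0,R)$, so
$$\sum_i(R_i/R)^d\,1\{\theta_i\le2\alpha R/R_i\}\ge c.$$
Let $J_l=\{i:2^l\le R_i<2^{l+1}\}$ have $n_l$ elements, and put $\vartheta_l=2^{1-l}\alpha R$. For a constant $c_1>0$,
$$\sum_l(\alpha/\vartheta_l)^d\,\#\{i\in J_l:\theta_i\le\vartheta_l\}\ge3c_1.$$
Terms with $\vartheta_l\le6\alpha$ vanish. Terms with $\vartheta_l\ge1$ total at most $n\alpha^d$, and we may assume $n\alpha^d\le c_1$, as the lemma is otherwise trivial. At most $L=\log_2(1/\alpha)$ terms remain, and each is bounded by the corresponding
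$$Z_l=\sup_{\vartheta>0}(\alpha/\vartheta)^d\,\#\{i\in J_l:\theta_i\le\vartheta\}.$$
Consequently
$$\sum_l\min(Z_l,c_1)\,1\{Z_l>c_1/L\}\ge c_1.$$
The maximal inequality on the sphere gives $P(Z_l>y)\le Cn_l\alpha^d/y$. The $l$th summand therefore has mean at most $Cn_l\alpha^d(1+\log L)$. Markov's inequality and $\sum_ln_l=n$ finish the proof. □

**Proof of Theorem 3.1.** Fix $\eta$ sufficiently small, depending only on $m$. Under (A.3), Lemma A.2 gives $\mu(\mathbb R^d)\ge1/2$, and Lemma A.4 then gives $\bar\mu(\Omega^*)\ge c$ for every $u$ and $r_0$. Averaging over $u$ and using Lemma A.5,
$$c\le|\bar M|\{z:\min_i|z-\mathbf x_i|<r_0\}+Cn\alpha^d\ell(\alpha).$$
Since $\bar M$ has no atoms, the first term tends to zero with $r_0$. Thus (A.3) implies $n\alpha^d\ell(\alpha)\ge c$.

This conclusion is false for $\alpha=c'/n$ when $d=1$, and for $\alpha=c'(n\log\log n)^{-1/d}$ when $d\ge2$, provided $c'$ is small. For these values of $\alpha$ we therefore have $\delta>\eta^{12}\alpha^2$, and (2.2) gives the first two bounds.

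For the last bound we may assume $d\ge2$. By (C2), $\sum_i\|W_i\|\le\Lambda$. Let $P_u$ be the orthogonal projection onto $u^\perp$. Take a regular smooth partition of unity $\{\phi_j\}$ on $u^\perp$ with supports of diameter at most $b$. Whenever the support of $\phi_j$ contains the projection of a design point, choose one such design point $\mathbf x_{(j)}$. Summing over these $j$, put
$$G(x)=\tfrac12\sum_j\phi_j(P_ux)(u\cdot\mathbf x_{(j)})^2.$$
By (A.1), $|u^TH(G)u|\le C\delta/b^2$. Also $|G(\mathbf x_i)-(u\cdot\mathbf x_i)^2/2|\le CL_i$, where
$$L_i=\max\{|\mathbf x_i-\mathbf x_k|:\ |P_u(\mathbf x_i-\mathbf x_k)|\le b\}.$$
For uniform $u$, we have $P(L_i>y)\le Cn(b/y)^d$, and hence $EL_i\le Cn^{1/d}b$. By (C1),
$$1\le C\delta/b^2+C\Lambda n^{1/d}b.$$
Taking $b=c/(\Lambda n^{1/d})$ completes the proof. □

### A.3 The Pyramid and Factorial Designs

**Proof of Theorem 3.2.** Divide the faces in (3.1) into $O(N^{m-1})$ simplices of diameter $O(1/N)$. On each simplex, replace $f$ by its quadratic interpolant at the vertices and edge midpoints. Nodes shared by several simplices may be replicated.

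This defines an estimate satisfying (C1), with $O(N^{m-1})$ points and weights $O(N^{-(m-1)})$. For $f\in\mathcal F$ the interpolation error is $O(N^{-2})$, so
$$H(f)=\int K\,\nabla^2f\,dx+O(N^{-2}).$$
Hence $\delta\le CN^{-2}$. Take the largest $N$ that uses at most $n$ points, and give any remaining points weight zero. □

**Proof of Corollary 3.1.** By the lower bound on $\delta$ in the proof of Theorem 3.1, there are $f_n\in\mathcal F$ and unit vectors $u_n$ with $-u_n^TH(f_n)u_n\ge\delta_n=c\Lambda^{-2}n^{-2/(m-1)}$. For $g_n=-f_n/2-\delta_n|x|^2/8$, (C2) gives
$$u_n^T\hat Hu_n\ge\delta_n/4+O_p(n^{-1/2}).$$
Finally, $2/(m-1)<1/2$ for $m\ge6$. The second statement follows from Theorem 3.2, since $2/(m-1)>1/2$ for $m\le4$. □

**Proof of Proposition 4.1.** Translations and dilations do not affect $\delta$, so assume that $|x_1|\le N/2$ and $x_2\in\mathbb Z$ on the grid. Put $\theta=1/(2N)$ and $w=x_2-\theta x_1$. Let $\varphi$ be the 1-periodic $C^1$ function with $\varphi(w)=w^2/2$ on $[-1/4,1/4]$ and $\varphi''=-1$ on $(1/4,3/4)$. Then
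$$f=\frac{w^2/2-\varphi(w)}{2(1+\theta^2)}$$
has Lipschitz gradient and $0\preceq\nabla^2f\preceq I$ almost everywhere. On the grid it equals the quadratic $(w^2-\theta^2x_1^2)/\{4(1+\theta^2)\}$. Taking $u$ proportional to $(1,\theta)$ gives $\delta\ge\theta^2/\{2(1+\theta^2)^2\}$, and (2.2) yields the bound. □

**Proof of Proposition 4.2.** There are $4N$ nodes on the sides and $2N-3$ further nodes on the diagonals. Simpson's rule is exact for quadratics, which gives (C1).

With step $b=2/N$, its second order Peano kernel on $[-b,b]$ is $(b-|t|)^2/2-b(b-|t|)/3$. The positive and negative parts each have integral $4b^3/81$. If $0\le\varphi''\le M$, the error in integrating $\varphi$ over $[-1,1]$ is therefore at most $4Mb^2/81$.

In $u^TH(f)u$, the sides have $M=1$ and coefficients summing to $3/2$. The diagonals have $M=2$ and coefficients $-\frac34(u_1\mp u_2)^2$, whose absolute values also sum to $3/2$. Hence $\delta\le\frac92\cdot\frac{4b^2}{81}=8/(9N^2)$. □

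### A.4 Separated Designs

**Proof of Theorem 4.1(i).** We use a Fourier argument of the kind familiar in discrepancy theory (Beck and Chen, 1987). Put $b=an^{-1/2}/2$. Let $\chi$ be smooth, supported in the open unit disc and equal to one near zero, and set
$$\Psi(x)=\tfrac12\sum_i|\mathbf x_i|^2\,|x-\mathbf x_i|^2\,\chi((x-\mathbf x_i)/b).$$
The summands have disjoint supports. Thus $\nabla^2\Psi(\mathbf x_i)=|\mathbf x_i|^2I$, and $\|\nabla^j\Psi\|_{L^2}\le Cb^{2-j}$ for $j\le6$.

Let $J$ be rotation by a right angle. By (A.1), $|(J\xi)^TH(e^{\mathrm i\xi\cdot x})J\xi|\le C\delta|\xi|^4$. Condition (C1) and Fourier inversion give
$$4=\operatorname{tr}H(|x|^2)=\sum_i\langle W_i,J\nabla^2\Psi(\mathbf x_i)J^T\rangle\le C\delta\int|\xi|^4|\hat\Psi(\xi)|\,d\xi.$$
Split the integral at $|\xi|=1/b$. By the Cauchy–Schwarz inequality it is at most
$$C\big(b^{-1}\|\nabla^4\Psi\|_{L^2}+b\|\nabla^6\Psi\|_{L^2}\big)\le Cb^{-3}.$$
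Hence $\delta\ge cb^3$. □

For part (ii), put $w(x)=(1-|x|^2)_+$ and $\Phi(x)=x/(3+x_1)$. The Jacobian of $\Phi$ is $3(3+x_1)^{-3}$. Define
$$Q(F)=\frac1{3N^2}\sum(3+x_1)^3F(x),$$
with the sum over the design (4.2). Let $\Gamma=\{(j,j\sqrt2+l):j,l\in\mathbb Z\}$ and $\phi_k=2\pi Nk\cdot\Phi$. For $F\in C^5$ supported in the closed unit disc, Poisson summation gives
$$Q(F)-\int F=\sum_{k\in\Gamma\setminus\{0\}}\int Fe^{\mathrm i\phi_k}.\tag{A.8}$$

**Lemma A.6** Let $q$ be $w^{16}$ times a monomial of degree at most two. Let $f\in\mathcal F$ with $f(0)=0$ and $\nabla f(0)=0$. For a unit vector $u$, put $A=\int w^{18}\partial_u^2f$. Then for every $T\ge1$,
$$\Big|Q(qf)-\int qf\Big|\le C(T^{-7/4}+N^{-3/4})A+CTN^{-3}.$$

*Proof.* Multiply $f$ by a fixed smooth cutoff equal to one on the unit disc. Let $\psi$ be an even Schwartz probability density whose Fourier transform is supported in a sufficiently small disc. For $R=1,2,4,\dots$, let $f_R$ be the convolution of $f$ with $\psi$ at scale $1/(NR)$. Then $|f-f_R|\le C(NR)^{-2}$.

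On the unit disc, $|\nabla\phi_k|\ge cN|k|$. For $|k|\ge R$, Fourier inversion and five integrations by parts therefore give
$$\Big|\int qf_Re^{\mathrm i\phi_k}\Big|\le C(NR)^2(N|k|)^{-5}\le C(N|k|)^{-3}.$$
Choose a power of two $R_0\in[\sqrt N,2\sqrt N)$, and put $h_R=f_{R_0}-f_R$ for $R<R_0$. Applying (A.8) to $qf_{R_0}$ yields
$$Q(qf)-\int qf=\sum_{R<R_0}\ \sum_{R\le|k|<2R}\int qh_Re^{\mathrm i\phi_k}+O(N^{-3}).\tag{A.9}$$
Since $w$ is Lipschitz, each of the above convolutions, applied to $w^{18}$, is at most $C(w^{18}+N^{-18})$. Consequently
$$|h_R|\le C(NR)^{-2},\qquad\int w^{18}|\partial_u^2h_R|\le C(A+N^{-3}).\tag{A.10}$$

We integrate in (A.9) first along the lines $u_2x_1-u_1x_2=p$, $|p|\le1$. Call the line integral $I_k(p)$, and let primes denote $\partial_u$. Direct differentiation gives
$$|\phi_k'|=\frac{2\pi\omega}{(3+x_1)^2},\qquad\omega=\omega_k(p)=N|3k\cdot u+k_2p|.$$
Higher derivatives of $\phi_k$ along the line are $O(\omega)$. We always have $|I_k(p)|\le C(NR)^{-2}$. For $\omega\ge1$ we claim that
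$$|I_k(p)|\le C\omega^{-7/4}\int_{\rm line}w^{18}|h_R''|+C(NR)^{-2}\omega^{-2}.\tag{A.11}$$

To see this, let $\tilde q=q\,\chi(\omega^{1/8}w)$, where now $\chi$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. Then $q-\tilde q=O(\omega^{-2})$, and the $j$th derivative of $\tilde q$ is $O(w^{16-j})$ for $j\le3$. Put
$$z_0=-\tilde q/\phi_k'^2,\qquad z_1=\mathrm i(2\phi_k'z_0'+\phi_k''z_0)/\phi_k'^2.$$
Differentiation shows that $((z_0+z_1)e^{\mathrm i\phi_k})''=qe^{\mathrm i\phi_k}+O(\omega^{-2})$. Since $w\ge\omega^{-1/8}$ on the support of $\tilde q$, we have $|z_0+z_1|\le C\omega^{-7/4}w^{18}$. Two integrations by parts prove (A.11).

Use (A.11) when $\omega>TR^{2/3}$, and the trivial bound otherwise. For fixed $p$, the vector $3u+(0,p)$ has length at least two. The points $k$ with $|k|<2R$ and $\omega\le N$ thus lie in a strip of bounded width, and there are at most $CR$ of them. Hence
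$$\sum_{R\le|k|<2R}\omega^{-7/4}1\{\omega>TR^{2/3}\}\le CT^{-7/4}R^{-1/6}+CR^2N^{-7/4}.$$
By (A.10), the first terms of (A.11) contribute at most $C(T^{-7/4}+N^{-3/4})(A+N^{-3})$ to (A.9).

After integration in $p$, all other terms belonging to a given $k$ total at most
$$C(NR)^{-2}\,\frac{TR^{2/3}}{N|k_2|}.$$
Since $|j\sqrt2+l|\ge c/|j|$ for $j\ne0$, the coordinates $k_2$ of the points of $\Gamma$ with $|k|<2R$, including $k=0$, are $c/R$-separated. Thus $\sum_{R\le|k|<2R}|k_2|^{-1}\le CR\log(2R)$. These terms contribute at most
$$CTN^{-3}\sum_RR^{-1/3}\log(2R)\le CTN^{-3}.\qquad\square$$

**Proof of Theorem 4.1(ii).** Let $\Pi f$ be the projection of $f$ onto the quadratics in $L^2(w^{16}dx)$. The entries of $\nabla^2(w^{18})$ are $w^{16}$ times quadratics, as in the classical Rodrigues formula for the disc. Hence $\int(f-\Pi f)\nabla^2(w^{18})=0$, and integration by parts gives
$$\nabla^2\Pi f=\int w^{18}\nabla^2f\Big/\int w^{18}.$$

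The discrete fit replaces the integrals in the normal equations by $Q$. By (A.8) and integration by parts, the two Gram matrices differ by $O(N^{-3})$. In particular, (C1) holds for large $N$.

Let $f\in\mathcal F$, and subtract its tangent plane at zero. Applying Lemma A.6 to the right sides of the normal equations, we obtain for every unit vector $u$
$$u^TH(f)u\ge\{c-C(T^{-7/4}+N^{-3/4})\}A-CTN^{-3}.$$
Here $A\ge0$. For a large fixed $T$ and all large $N$, its coefficient is nonnegative. Thus $\delta\le CN^{-3}$, and the result follows from $n\asymp N^2$. □

## References

Beck, J., Chen, W.W.L. (1987). *Irregularities of Distribution.* Cambridge University Press: Cambridge.

Bołbotowski, K., Bouchitté, G. (2024). Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516.

Box, G.E.P., Wilson, K.B. (1951). On the experimental attainment of optimum conditions. *J. Roy. Statist. Soc. B* **13**, 1–45.

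De Philippis, G., Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. *Ann. Math.* **184**, 1017–1039.

den Hertog, D., de Klerk, E., Roos, C. (2002). On convex quadratic approximation. *Statist. Neerlandica* **56**, 376–385.

Facer, M.R., Müller, H.G. (2003). Nonparametric estimation of the location of a maximum in a response surface. *J. Multivariate Anal.* **87**, 191–217. The table cited is in the manuscript version, *Nonparametric estimation of the peak location in a response surface*.

Hartley, H.O., Hocking, R.R., Cooke, W.P. (1967). Least squares fit of definite quadratic forms by convex programming. *Management Sci.* **13**, 913–925.

Kocan, M. (1995). Approximation of viscosity solutions of elliptic partial differential equations on minimal grids. *Numer. Math.* **72**, 73–92.

Mirebeau, J.M. (2016). Adaptive, anisotropic and hierarchical cones of discrete convex functions. *Numer. Math.* **132**, 807–853.

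Motzkin, T.S., Wasow, W. (1953). On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. and Physics* **31**, 253–259.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press: Princeton.
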